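\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}

\title{An Elementary Proof of the Phase Transition\\ in the Generalized Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the BBP-type transition that Lee and Lee established for the generalized stochastic block model (GSBM). In place of the local law for Wigner-type matrices, we use three Cauchy--Schwarz estimates for one operator built from conditional expectations. They yield the edge of the noise spectrum and the almost sure limits of the two largest eigenvalues, directly for non-Gaussian entries. The proof also identifies the threshold and the limiting gap.
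\end{abstract}

\section{Introduction} \label{sec:intro}

A common way to look for communities in a network is to inspect the top eigenvalues of its adjacency matrix. The standard test case is the stochastic block model (SBM), in which edges appear independently, with probabilities determined by the communities of their endpoints. With two communities, a suitable shift and rescaling turn the adjacency matrix into
\[
M = H + \lambda uu^T,
\]
where $H$ is centered noise and the unit vector $u$ encodes the partition. The question is how large $\lambda$ must be for an eigenvalue of $M$ to separate from the others.

If $H$ is a Wigner matrix, the answer is a sharp threshold, named the BBP transition after Baik, Ben Arous, and P\'ech\'e \cite{BBP}. In a block model the variances change from block to block, and the limiting empirical spectral distribution (ESD) need not be a semicircle. Lee and Lee \cite[Theorem 2.1]{LL} showed that there is still a sharp threshold. Their theorem allows general entry distributions, a setting they call the generalized stochastic block model (GSBM).

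Linear algebra reduces such a theorem to three facts about the noise:
\begin{enumerate}
\item the ESD of $H$ converges;
\item no eigenvalue of $H$ stays above the upper edge of the limit;
\item the quadratic form $u^T(z-H)^{-1}u$ converges for $z$ above that edge.
\end{enumerate}
These facts carry all of the difficulty. In \cite{LL} they are imported from the theory of Wigner-type matrices of Ajanki, Erd\H{o}s, and Kr\"uger \cite{AEK17,AEK19}, which describes the spectrum on far finer scales than the theorem requires.

\subsection*{Main contribution}

We derive all three facts from one elementary lemma. After a truncation, we let the noise act on random vectors $F$ and introduce the operator
\[
(AF)_i = \sum_j H_{ij}\, \E_{ij} F_j ,
\]
where $\E_{ij}$ integrates out the single entry $H_{ij}$. Let $S$ be the matrix of variances. Lemma \ref{lem:key} says that, on functions of low degree in the entries,
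\begin{equation} \label{eq:relations}
H \approx A + A^*, \qquad A^* \operatorname{diag}(d) A \approx \operatorname{diag}(Sd), \qquad A^*(fx) \approx 0 .
\end{equation}
Here $d$ and $x$ are deterministic vectors and $f$ is a random scalar. The first two relations give the sharp bound on the norm of $H$. Together with the third, they give the almost sure limits of $u^TH^nu$ and $N^{-1}\Tr H^n$.

The argument uses no local law, stability analysis, enumeration of walks, or comparison with a Gaussian model. Its outside ingredients are textbook facts such as eigenvalue interlacing and the Borel--Cantelli lemma. It proves the full statement of \cite{LL}, and it also covers the critical value of $\lambda$.

\subsection*{Related works}

The reduction of a rank-one perturbation to a scalar equation is standard. We use it as in Benaych-Georges and Nadakuditi \cite{BGN} and in \cite{LL}. Outliers under a variance profile were also studied by Bigot and Male \cite{BM} and by Mergny, Ko, and Krzakala \cite{MKK}. For combinatorial treatments of the moments and the norm of Wigner-type matrices, see \cite{EM,Zhu}.

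A route to such transitions that avoids local laws was developed by Bandeira, Cipolloni, Schr\"oder, and van Handel \cite{BCSvH}. It combines Gaussian interpolation \cite{BBvH}, ultracontractive estimates for free operators, Lehner's formula for the spectral edge \cite{Lehner}, and a universality theorem \cite{BvH}, of which Tropp \cite{Tropp} gave a more elementary proof. This theory applies to much more general matrices than ours.

The work closest to ours in method is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang \cite{BKNPW}. They let a Gaussian matrix act on vectors of low-degree polynomials, split it into creation and annihilation parts, and obtain upper bounds of Lehner's form from a weighted quadratic inequality. Proposition \ref{prop:norm} uses the same scheme, and Lemma \ref{lem:key}(b) plays the role of their commutation estimate. For independent non-Gaussian entries, Meller \cite{Meller}, extending an argument of Fang, uses a related splitting in a basis of orthogonal polynomials to estimate the norm up to a constant factor.

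To reach the present theorem from the sharp Gaussian bound of \cite{BKNPW}, one would still need a universality theorem and separate proofs of facts 1 and 3. Two steps, which are new to our knowledge, make these unnecessary. First, defining $A$ by conditional expectations gives the sharp constant for every entry distribution at once, including skewed ones such as the centered Bernoulli law. Second, allowing a random $f$ in \eqref{eq:relations} lets one computation give both the limit of $u^TH^nu$ and its concentration.

The underlying ideas are older. Splitting a multiplication operator into raising, lowering, and preserving parts is the quantum decomposition described in \cite{HO}. The exact form of \eqref{eq:relations}, with constant $f$, defines an operator-valued semicircular element; see Shlyakhtenko \cite{Sh96,Sh99}, who connected these elements to Gaussian matrices with a variance profile. The orthogonal decomposition behind \eqref{eq:degree} is due to Hoeffding \cite{Hoeffding} and to Efron and Stein \cite{ES}.

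\subsection*{Organization of the paper}

Section \ref{sec:main} sets up the model and states the theorem, and Section \ref{sec:ex} evaluates it in three examples. The entire proof is in Section \ref{sec:proof}. Section \ref{sec:conclusion} comments on the scope of the method. Appendix \ref{sec:var} gives a variational formula for the threshold, and Appendix \ref{sec:sbm} contains the computations for the examples. The proof of the theorem uses neither appendix.

\section{Main Results} \label{sec:main}

For each $N$, let $\{1,\dots,N\}$ be partitioned into communities $I_1$ and $I_2$, and let $a(i) \in \{1,2\}$ be the label of the index $i$.

\begin{defn}[Generalized Stochastic Block Model] \label{def:GSBM}
A GSBM is a sequence of $N \times N$ matrices $M = H + \lambda uu^T$, with $\lambda \ge 0$ fixed, that has the following properties as $N \to \infty$.
\begin{itemize}
\item The community sizes satisfy $|I_a|/N \to \gamma_a > 0$ for $a=1,2$.
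\item The vector $u \in \R^N$ is deterministic, $\|u\|=1$, and $\sum_{i \in I_a} u_i^2 \to t_a$ for $a=1,2$.
\item The matrix $H$ is real symmetric, and its entries $H_{ij}$, $i \le j$, are independent and centered. For some constants $\alpha_1,\alpha_2 \ge 0$ and $C$,
\[
\max_{i,j} \big| N\, \E H_{ij}^2 - \sigma_{a(i)a(j)} \big| \to 0, \qquad
\max_{i,j} \E H_{ij}^{14} \le C N^{-7}, \qquad \text{where } 
\sigma = \begin{pmatrix} \alpha_1 & 1 \\ 1 & \alpha_2 \end{pmatrix}.
\]
\end{itemize}
\end{defn}

This contains the model of \cite{LL}. There, $\gamma = |I_1|/N$ is fixed, the variances are exactly $\sigma_{ab}/N$, all moments of $\sqrt N H_{ij}$ are bounded, and $u_i = \theta_{a(i)}$. Since $\|u\|=1$, the fixed parameters of the spike are the numbers $\sqrt N \theta_a$, and $t_a = \gamma_a N\theta_a^2$. We assume nothing about the joint law of the matrices for different $N$.

We next define the limits that appear in the theorem. Throughout the paper, products, reciprocals, and inequalities of vectors are entrywise, $\one$ is the all-ones vector, and $|\cdot|_\infty$ is the maximum norm. Let $V$ be the $2 \times 2$ matrix with entries $V_{ab} = \sigma_{ab}\gamma_b$. Define $c_n \in \R^2$ by
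\begin{equation} \label{eq:rec}
c_0 = \one, \qquad c_1 = 0, \qquad c_{n+2} = \sum_{j+l=n} (Vc_j)\, c_l ,
\end{equation}
where the summation indices are nonnegative. The odd terms vanish. If $\tau_- > 0$ and $\tau_+$ are the smaller and the larger entry of $V\one$, induction gives $\Cat_n \tau_-^n \one \le c_{2n} \le \Cat_n \tau_+^n \one$, where $\Cat_n$ is the $n$-th Catalan number. Hence
\[
L := \limsup_{n \to \infty} |c_n|_\infty^{1/n}
\]
is positive and finite. For real $z > L$, put
\[
m(z) := \sum_{n \ge 0} c_n z^{-n-1} \in (0,\infty)^2, \qquad \phi(z) := t_1 m_1(z) + t_2 m_2(z).
\]
The recursion says that $zm = \one + (Vm)m$, that is,
\begin{equation} \label{eq:QVE}
\frac{1}{m(z)} + V m(z) = z\one .
\end{equation}
Up to the sign of $m$, this is the quadratic vector equation of \cite{AEK19,LL}.

The series shows that $\phi$ is continuous and strictly decreasing on $(L,\infty)$, with limit $0$ at infinity. Since $\sigma_{12}=\sigma_{21}=1$, equation \eqref{eq:QVE} gives $\gamma_a m_a(z) \le z$ for $a=1,2$. The right limit $\phi(L+)$ is therefore finite and positive, and we set
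\[
\lambda_c := \frac{1}{\phi(L+)} \in (0,\infty).
\]
This number depends only on the parameters $\alpha_a$, $\gamma_a$, and $t_a$.

\begin{thm} \label{thm:main}
Let $\lambda_1 \ge \lambda_2$ be the two largest eigenvalues of a GSBM. Almost surely, $\lambda_2 \to L$ as $N \to \infty$, and the following holds.
\begin{itemize}
\item (Subcritical and critical cases) If $\lambda \le \lambda_c$, then $\lambda_1 - \lambda_2 \to 0$.
\item (Supercritical case) If $\lambda > \lambda_c$, then $\lambda_1 - \lambda_2 \to g := z_\lambda - L > 0$, where $z_\lambda$ is the unique solution of $\lambda \phi(z) = 1$ in $(L,\infty)$.
\end{itemize}
\end{thm}

\section{Examples} \label{sec:ex}

The first two examples recover formulas from \cite{LL}. In both, $|I_1| = \gamma N$, and edges between the communities have a fixed probability $q \in (0,1)$. We put $p = q + w/\sqrt N$ with $w>0$ fixed. The normalizations and computations are in Appendix \ref{sec:sbm}.

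\subsection{Hidden community model}

Let the edge probability be $p$ inside $I_1$ and $q$ inside $I_2$. Then
\[
L = 2, \qquad \lambda_c = 1, \qquad \lambda = \frac{\gamma w}{\sqrt{q(1-q)}} .
\]
A gap opens exactly when $w > \sqrt{q(1-q)}/\gamma$, and its size is $\lambda + \lambda^{-1} - 2$.

\subsection{Unbalanced stochastic block model}

Let the edge probability be $p$ inside both communities. Again $L=2$ and $\lambda_c=1$, but now
\[
\lambda = \frac{w}{2\sqrt{q(1-q)}} .
\]
For every $\gamma$, the gap $\lambda + \lambda^{-1} - 2$ opens exactly when $w > 2\sqrt{q(1-q)}$.

\subsection{Bipartite noise}

In general the threshold depends on how $u$ is spread over the communities. For instance, if $\alpha_1=\alpha_2=0$, then
\[
L = \sqrt{\gamma_1} + \sqrt{\gamma_2}, \qquad \lambda_c = \Big( \frac{t_1}{\sqrt{\gamma_1}} + \frac{t_2}{\sqrt{\gamma_2}} \Big)^{-1}.
\]
Here no power of the variance matrix has all entries positive, so this case lies outside the hypotheses of the local law quoted in \cite{LL}.

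\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

We first truncate. Let $X_{ij}$ be the variable $H_{ij} 1_{\{|H_{ij}| \le N^{-1/4}\}}$ minus its mean. Then
\[
\E (H_{ij} - X_{ij})^2 \le \E \big[ H_{ij}^2 1_{\{|H_{ij}| > N^{-1/4}\}} \big] \le N^3\, \E H_{ij}^{14} \le C N^{-4}.
\]
Thus $\sum_N \E \Tr (H-X)^2 < \infty$, so $\|H-X\|_\op \to 0$ almost surely. By Weyl's inequality, we may assume that $M = X + \lambda uu^T$. The entries $X_{ij}$, $i \le j$, are independent and centered, and
\[
|X_{ij}| \le \delta := 2N^{-1/4}.
\]
Let $S_{ij} := \E X_{ij}^2$. By the triangle inequality in $L^2$, we still have $N S_{ij} - \sigma_{a(i)a(j)} \to 0$ uniformly in $i,j$. For $v \in \R^2$, write $\wh v \in \R^N$ for the vector with entries $v_{a(i)}$. Then the row sums of $S$ are bounded, and
\begin{equation} \label{eq:SV}
\big| S \wh v - \wh{Vv} \big|_\infty \to 0 \qquad \text{for each } v \in \R^2 .
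\end{equation}

\subsection{Three estimates}

We work with real square-integrable functions of the entries of $X$, with norm $\|f\| = (\E f^2)^{1/2}$. Let $\E_{ij} = \E_{ji}$ denote integration over the single variable $X_{ij} = X_{ji}$, and put $Q_{ij} := 1 - \E_{ij}$. By independence, these operators are commuting orthogonal projections.

We say that $f$ has \emph{degree at most $k$} if it is a sum of functions that each depend on at most $k$ of the variables $X_{ij}$, $i \le j$. In that case
\begin{equation} \label{eq:degree}
\sum_{i \le j} \|Q_{ij} f\|^2 \le k \|f\|^2 .
\end{equation}
To see this, expand $1 = \prod_{i \le j} (\E_{ij} + Q_{ij})$. This gives an orthogonal decomposition $f = \sum_J f_J$, where $J$ is the set of pairs for which the factor $Q_{ij}$ is chosen. The left side of \eqref{eq:degree} equals $\sum_J |J| \, \|f_J\|^2$. Since $Q_{ij}$ kills every function that does not depend on $X_{ij}$, we have $f_J = 0$ for $|J| > k$.

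For random vectors in $\R^N$, put $\langle F,G \rangle = \sum_i \E [F_i G_i]$ and $\|F\|^2 = \langle F,F\rangle$. A vector has degree at most $k$ if all its coordinates do. Define an operator $A$ and its adjoint by
\[
(AF)_i = \sum_j X_{ij}\, \E_{ij} F_j, \qquad (A^*F)_i = \sum_j \E_{ij} (X_{ij} F_j).
\]
Since the entries are centered, we have the operator identity
\begin{equation} \label{eq:center}
\E_{ij} X_{ij} \E_{ij} = 0 .
\end{equation}
The operators $X$ and $A$ raise the degree by at most one. The operator $A^*$ lowers it, because $\E_{ij} X_{ij}$ kills functions that do not depend on $X_{ij}$ and removes this variable from the others.

\begin{lem} \label{lem:key}
Let the random vector $F$ and the random scalar $f$ have degree at most $k$, and let $d, x \in \R^N$ be deterministic. Then
\begin{enumerate}
\item[(a)] $\|XF - AF - A^*F\| \le k\delta \|F\|$,
\item[(b)] $\|A^*(d\,AF) - (Sd) F\| \le 2k\delta^2 |d|_\infty \|F\|$,
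\item[(c)] $\|A^*(fx)\| \le \sqrt{2k}\, \delta \|x\| \|f\|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $G = XF - AF - A^*F$. By \eqref{eq:center}, $G_i = \sum_j Q_{ij} X_{ij} Q_{ij} F_j$. The operator $Q_{ij}X_{ij}Q_{ij}$ introduces no new variable, so $G$ has degree at most $k$. By Cauchy--Schwarz and \eqref{eq:degree},
\[
\|G\|^2 = \sum_{i,j} \E \big[ (Q_{ij} G_i)\, X_{ij}\, (Q_{ij} F_j) \big]
\le \delta \Big( \sum_{i,j} \|Q_{ij} G_i\|^2 \Big)^{1/2} \Big( \sum_{i,j} \|Q_{ij} F_j\|^2 \Big)^{1/2}
\le k \delta \|G\| \|F\| .
\]

(b) Let $G = A^*(d\,AF) - (Sd)F$, which again has degree at most $k$. Then
\[
\|G\|^2 = \langle AG, d\,AF \rangle - \langle G, (Sd) F \rangle = \sum_{i,j,l} d_i R_{ijl},
\]
where
\[
R_{ijl} := \E \big[ X_{ij} X_{il} (\E_{ij} G_j)(\E_{il} F_l) \big] - 1_{\{j=l\}} S_{ij}\, \E [G_j F_j] .
\]
If $j=l$, integrating over $X_{ij}$ gives
\[
R_{ijj} = S_{ij}\, \E\big[ (\E_{ij} G_j)(\E_{ij} F_j) - G_jF_j \big] = -S_{ij}\, \E \big[ (Q_{ij} G_j)(Q_{ij} F_j) \big].
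\]
If $j \ne l$, then $X_{ij}$ and $X_{il}$ are distinct variables. Replacing $F_l$ by $\E_{ij} F_l$ makes the expectation vanish, because the centered variable $X_{ij}$ is then independent of all the other factors. So we may replace $F_l$ by $Q_{ij} F_l$ without changing $R_{ijl}$, and likewise $G_j$ by $Q_{il} G_j$. In both cases,
\[
|R_{ijl}| \le \delta^2 \|Q_{il} G_j\| \, \|Q_{ij} F_l\| .
\]
By \eqref{eq:degree}, $\sum_{i,j,l} \|Q_{il} G_j\|^2 \le 2k \|G\|^2$ and $\sum_{i,j,l} \|Q_{ij} F_l\|^2 \le 2k \|F\|^2$. Cauchy--Schwarz now gives $\|G\|^2 \le 2k\delta^2 |d|_\infty \|G\| \|F\|$.

(c) By \eqref{eq:center}, the $i$-th coordinate of $A^*(fx)$ is $\sum_j x_j \E_{ij} (X_{ij} Q_{ij} f)$. Its squared norm is at most $\delta^2 \|x\|^2 \sum_j \|Q_{ij} f\|^2$. Sum over $i$ and use \eqref{eq:degree}.
\end{proof}

\subsection{The norm of the noise}

\begin{prop} \label{prop:norm}
Almost surely, $\limsup_{N \to \infty} \|X\|_\op \le L$.
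\end{prop}

\begin{proof}
Fix $z > L$ and $\epsilon > 0$. Let $d = \wh{m(z)}$, so that $1/d + Sd \le (z + o(1)) \one$ by \eqref{eq:QVE} and \eqref{eq:SV}. Take $k = \lceil (\log N)^2 \rceil$, and note that $k\delta \to 0$. Since $d$ is positive,
\[
2 |\langle F, AF \rangle| \le \langle F, F/d \rangle + \langle AF, d\,AF \rangle .
\]
For large $N$ and every $F$ of degree at most $k$, parts (a) and (b) of Lemma \ref{lem:key} therefore give
\[
|\langle F, XF \rangle| \le \langle F, (1/d + Sd) F \rangle + \big( k\delta + 2k\delta^2 |d|_\infty \big) \|F\|^2 \le (z+\epsilon) \|F\|^2 .
\]
As $X$ is symmetric, polarization yields $|\langle G, XF \rangle| \le (z+\epsilon) \|G\| \|F\|$ for $F,G$ of degree at most $k$. Taking $G = XF$, we get $\|XF\| \le (z+\epsilon) \|F\|$ whenever $F$ has degree at most $k-1$. We apply this $k$ times, starting from each coordinate vector $e_i$:
\[
\E \|X\|_\op^{2k} \le \E \Tr X^{2k} = \sum_i \|X^k e_i\|^2 \le N (z+\epsilon)^{2k} .
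\]
Hence $\mathbb P(\|X\|_\op > z + 2\epsilon) \le N \big( \frac{z+\epsilon}{z+2\epsilon} \big)^{2k}$, which is summable in $N$. Apply the Borel--Cantelli lemma, and let $z \downarrow L$ and $\epsilon \downarrow 0$ along sequences.
\end{proof}

\subsection{The moments of the noise}

\begin{prop} \label{prop:moments}
Almost surely, for every $n \ge 0$,
\[
u^T X^n u \to \sum_a t_a (c_n)_a, \qquad \frac1N \Tr X^n \to \sum_a \gamma_a (c_n)_a .
\]
\end{prop}

\begin{proof}
Define $b_n \in \R^N$ by the recursion \eqref{eq:rec} with $S$ in place of $V$. By \eqref{eq:SV} and induction, $|b_n - \wh{c_n}|_\infty \to 0$ for each $n$.

Let $x$ be a deterministic unit vector, let $f$ have degree at most $k$, and put $F_n := X^n (fx)$. In this proof $k$ does not grow with $N$. Constants $C$ may depend on $n$ and $k$, but not on $N$, $x$, or $f$. We write $F \approx G$ if $\|F - G\| \le C\delta \|f\|$.

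Lemma \ref{lem:key}(b) with $d = \one$ shows that $A$ is bounded on vectors of any fixed degree, uniformly in $N$. The same holds for $A^*$, since $\|A^*F\|^2 = \langle F, AA^*F \rangle$, and then for $X$ by part (a). In particular, $\|F_n\| \le C \|f\|$, and $A^*$ preserves the relation $\approx$ between vectors of bounded degree.

We claim that
\begin{equation} \label{eq:expansion}
F_n \approx b_n F_0 + \sum_{j+l=n-1} b_j\, A F_l .
\end{equation}
For $n=0$ the sum is empty and the claim is trivial. Assume it up to $n$, and apply $A^*$ to both sides. The term $A^*(b_nF_0) = A^*(f\, b_n x)$ is negligible by part (c). Using part (b), and then the induction hypothesis for each $F_l$, we obtain
\begin{align*}
A^* F_n \approx \sum_{j+l=n-1} (Sb_j) F_l
&\approx \sum_{j+l=n-1} (Sb_j)\, b_l\, F_0 + \sum_{j+r+s=n-2} (Sb_j)\, b_r\, A F_s \\
&= b_{n+1} F_0 + \sum_{j+s=n-2} b_{j+2}\, A F_s .
\end{align*}
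By part (a), $F_{n+1} \approx AF_n + A^*F_n$. Since $b_0 = \one$ and $b_1 = 0$, this is \eqref{eq:expansion} for $n+1$.

Now consider the error
\[
\xi = \xi(x) := x^T X^n x - \sum_i (b_n)_i\, x_i^2 ,
\]
which has degree at most $n$, and put $h := \xi f$. Take the inner product of \eqref{eq:expansion} with $hx$, and use part (c) once more:
\[
\|h\|^2 = \langle hx, F_n - b_n F_0 \rangle
\le \sum_{j+l=n-1} \langle A^*(h\, b_j x), F_l \rangle + C\delta \|h\| \|f\|
\le C' \delta \|h\| \|f\| .
\]
Thus $\|\xi f\| \le C'\delta \|f\|$. Choosing $f = 1, \xi, \dots, \xi^4$ in turn gives $\|\xi^5\| \le C\delta^5$, so $\E\, \xi^{10} = O(N^{-5/2})$ uniformly in $x$. The sum of this bound over the $N+1$ vectors $x = u, e_1, \dots, e_N$ is summable in $N$. Almost surely, then, $\xi(u) \to 0$ and $\max_i |\xi(e_i)| \to 0$. Both assertions follow, since $|b_n - \wh{c_n}|_\infty \to 0$.
\end{proof}

\subsection{The two largest eigenvalues}

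Fix an outcome for which the conclusions of both propositions hold, and let $\mu_1 \ge \mu_2$ be the two largest eigenvalues of $X$.

The ESDs of $X$ have uniformly bounded supports and convergent moments. They therefore converge weakly to a compactly supported probability measure $\rho$ with moments $\sum_a \gamma_a (c_n)_a$. The odd moments vanish, so $\rho$ is symmetric. Its upper edge is thus
\[
\lim_{n \to \infty} \Big( \sum_a \gamma_a (c_{2n})_a \Big)^{1/(2n)} = L,
\]
where we used $\gamma_1,\gamma_2>0$. For every $\epsilon>0$, a positive fraction of the eigenvalues of $X$ eventually exceed $L - \epsilon$. Together with Proposition \ref{prop:norm}, this gives $\mu_1,\mu_2 \to L$. By the interlacing inequalities $\mu_2 \le \lambda_2 \le \mu_1 \le \lambda_1$,
\[
\lambda_2 \to L, \qquad \liminf_{N \to \infty} \lambda_1 \ge L .
\]

Fix $z > L$. For large $N$ we have $\|X\|_\op \le (z+L)/2 < z$, so dominated convergence and Proposition \ref{prop:moments} give
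\[
u^T (z-X)^{-1} u = \sum_{n \ge 0} \frac{u^T X^n u}{z^{n+1}} \to \phi(z).
\]
With $y = (z-X)^{-1/2} u$, we can write
\[
z - M = (z-X)^{1/2} \big( I - \lambda yy^T \big) (z-X)^{1/2}.
\]
This matrix is positive definite exactly when $\lambda\, y^Ty = \lambda\, u^T(z-X)^{-1}u < 1$. Consequently, for large $N$,
\[
\lambda_1 < z \quad \text{if } \lambda\phi(z) < 1, \qquad\qquad \lambda_1 \ge z \quad \text{if } \lambda\phi(z) > 1 .
\]

Recall that $\phi$ decreases continuously and strictly from $1/\lambda_c$ to $0$ on $(L,\infty)$. If $\lambda \le \lambda_c$, the first alternative holds for every $z > L$, so $\lambda_1 \to L$. If $\lambda > \lambda_c$, the equation $\lambda\phi(z)=1$ has a unique root $z_\lambda > L$. The first alternative holds for $z > z_\lambda$ and the second for $L < z < z_\lambda$, so $\lambda_1 \to z_\lambda$. This proves Theorem \ref{thm:main}. \qed

\section{Conclusion and Future Works} \label{sec:conclusion}

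We have deduced the phase transition in the GSBM from the three relations \eqref{eq:relations}, which use only that the entries are independent, centered, and small. The number of communities plays no role in Section \ref{sec:proof}. The same proof therefore covers a rank-one spike with any fixed number of blocks and any symmetric nonnegative matrix $\sigma$ without a zero row. In that setting, $\phi(L+)$ is finite because $\sigma_{ab}\gamma_b m_b(z) \le z$ for all $a,b$.

Unlike the local law, the method does not resolve the spectrum on the scale of the eigenvalue spacing. It would be interesting to know whether keeping the leading error terms in Lemma \ref{lem:key} gives an equally short derivation of the fluctuations of the outlier.

\begin{appendices}

\section{A variational formula for the threshold} \label{sec:var}

The constants $L$ and $\lambda_c$ can be computed from a convex problem in two variables. The formula for $L$ is a special case of Lehner's formula \cite{Lehner}.

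\begin{prop} \label{prop:var}
For $v \in (0,\infty)^2$, let $\Phi(v) = 1/v + Vv$. Then $L = \min_v \max_a \Phi_a(v)$. The minimizer $v^*$ is unique, and $\lambda_c = (t_1 v_1^* + t_2 v_2^*)^{-1}$.
\end{prop}

\begin{proof}
Put $v^* = m(L+) \in (0,\infty)^2$. Then $\Phi(v^*) = L\one$ by \eqref{eq:QVE}, and the formula for $\lambda_c$ is its definition. For any positive $v$, the proof of Proposition \ref{prop:norm} applies with $d = \wh v$ and $z = \max_a \Phi_a(v)$. Since $\mu_1 \to L$, it gives $L \le \max_a \Phi_a(v)$. So $v^*$ is a minimizer.

Suppose that $v$ is another minimizer, say with $v_1 \ne v_1^*$. At the midpoint of $v$ and $v^*$, convexity gives $\Phi_2 \le L$, and strict convexity of $1/v_1$ gives $\Phi_1 < L$. As $V_{21}>0$, a small decrease of the first coordinate makes both values less than $L$. This is a contradiction.
\end{proof}

\section{Computations for the examples} \label{sec:sbm}

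Let $\wt M$ be the adjacency matrix in either of the first two examples, and put
\[
H = \frac{\wt M - \E \wt M}{\sqrt{Nq(1-q)}} .
\]
We allow loops; deleting them moves the normalized eigenvalues by $O(N^{-1/2})$. The entries of $H$ are $O(N^{-1/2})$, and $N\,\E H_{ij}^2 \to 1$ uniformly because $p \to q$. So Definition \ref{def:GSBM} holds with $\alpha_1=\alpha_2=1$.

In this case $V\one = \one$ and $c_{2n} = \Cat_n \one$. Hence $L=2$ and $m_1=m_2=\phi$, and \eqref{eq:QVE} becomes $z = \phi + 1/\phi$. It follows that $\lambda_c = 1$, and that $z_\lambda = \lambda + 1/\lambda$ for $\lambda>1$. It remains to read off $\lambda$.

\subsection{Hidden community model}

Take $M = (\wt M - q\one\one^T)/\sqrt{Nq(1-q)}$. Its mean is $\lambda uu^T$, where $u$ is the normalized indicator vector of $I_1$ and
\[
\lambda = \frac{\gamma N (p-q)}{\sqrt{Nq(1-q)}} = \frac{\gamma w}{\sqrt{q(1-q)}} .
\]

\subsection{Unbalanced stochastic block model}

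Take $M = (\wt M - \frac{p+q}{2}\one\one^T)/\sqrt{Nq(1-q)}$. Its mean is $\lambda uu^T$, where $u$ equals $N^{-1/2}$ on $I_1$ and $-N^{-1/2}$ on $I_2$, and
\[
\lambda = \frac{N(p-q)}{2\sqrt{Nq(1-q)}} = \frac{w}{2\sqrt{q(1-q)}} .
\]

\subsection{Bipartite noise}

If $\alpha_1=\alpha_2=0$, then $\Phi_1(v) = 1/v_1 + \gamma_2 v_2$ and $\Phi_2(v) = 1/v_2 + \gamma_1 v_1$. Therefore
\[
\Phi_1(v)\Phi_2(v) = \gamma_1 + \gamma_2 + \frac{1}{v_1v_2} + \gamma_1\gamma_2 v_1v_2 \ge \big( \sqrt{\gamma_1} + \sqrt{\gamma_2} \big)^2 .
\]
At $v = (\gamma_1^{-1/2}, \gamma_2^{-1/2})$, both factors equal $\sqrt{\gamma_1} + \sqrt{\gamma_2}$. This point is the minimizer in Proposition \ref{prop:var}, which gives the stated values of $L$ and $\lambda_c$.

\end{appendices}

\begin{thebibliography}{99}

\bibitem{AEK17}
O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger.
\newblock Universality for general Wigner-type matrices.
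\newblock {\em Probability Theory and Related Fields}, 169:667--727, 2017.

\bibitem{AEK19}
O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger.
\newblock Quadratic vector equations on complex upper half-plane.
\newblock {\em Memoirs of the American Mathematical Society}, 261(1261), 2019.

\bibitem{BBP}
J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e.
\newblock Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices.
\newblock {\em The Annals of Probability}, 33(5):1643--1697, 2005.

\bibitem{BBvH}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel.
\newblock Matrix concentration inequalities and free probability.
\newblock {\em Inventiones Mathematicae}, 234:419--487, 2023.

\bibitem{BCSvH}
A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder, and R.~van Handel.
\newblock Matrix concentration inequalities and free probability II. Two-sided bounds and applications.
\newblock {\em arXiv:2406.11453}, 2024.

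\bibitem{BKNPW}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang.
\newblock Matrix concentration and equivalent operators on Fock spaces.
\newblock {\em arXiv:2610.01982}, 2026.

\bibitem{BGN}
F.~Benaych-Georges and R.~R. Nadakuditi.
\newblock The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices.
\newblock {\em Advances in Mathematics}, 227(1):494--521, 2011.

\bibitem{BM}
J.~Bigot and C.~Male.
\newblock Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile.
\newblock {\em arXiv:1907.07753}, 2019.

\bibitem{BvH}
T.~Brailovskaya and R.~van Handel.
\newblock Universality and sharp matrix concentration inequalities.
\newblock {\em Geometric and Functional Analysis}, 34:1734--1838, 2024.

\bibitem{ES}
B.~Efron and C.~Stein.
\newblock The jackknife estimate of variance.
\newblock {\em The Annals of Statistics}, 9(3):586--596, 1981.

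\bibitem{EM}
L.~Erd\H{o}s and P.~M\"uhlbacher.
\newblock Bounds on the norm of Wigner-type random matrices.
\newblock {\em Random Matrices: Theory and Applications}, 8(3):1950009, 2019.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em The Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem{HO}
A.~Hora and N.~Obata.
\newblock {\em Quantum Probability and Spectral Analysis of Graphs}.
\newblock Springer, 2007.

\bibitem{LL}
S.~M. Lee and J.~O. Lee.
\newblock Phase transition in the generalized stochastic block model.
\newblock {\em arXiv:2206.09566}, 2022.
\newblock Published as: Phase transition for the generalized two-community stochastic block model, {\em Journal of Applied Probability}, 61:385--400, 2024. Our citations refer to the arXiv version.

\bibitem{Lehner}
F.~Lehner.
\newblock Computing norms of free operators with matrix coefficients.
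\newblock {\em American Journal of Mathematics}, 121(3):453--486, 1999.

\bibitem{Meller}
R.~Meller.
\newblock Two-sided estimates for the spectral norm of matrices with independent entries.
\newblock {\em arXiv:2612.28522}, 2026.

\bibitem{MKK}
P.~Mergny, J.~Ko, and F.~Krzakala.
\newblock Spectral phase transition and optimal PCA in block-structured spiked models.
\newblock {\em arXiv:2403.03695}, 2024.

\bibitem{Sh96}
D.~Shlyakhtenko.
\newblock Random Gaussian band matrices and freeness with amalgamation.
\newblock {\em International Mathematics Research Notices}, 1996(20):1013--1025, 1996.

\bibitem{Sh99}
D.~Shlyakhtenko.
\newblock $A$-valued semicircular systems.
\newblock {\em Journal of Functional Analysis}, 166(1):1--47, 1999.

\bibitem{Tropp}
J.~A. Tropp.
\newblock Universality laws for random matrices via exchangeable counterparts.
\newblock {\em arXiv:2603.05803}, 2026.

\bibitem{Zhu}
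Y.~Zhu.
\newblock A graphon approach to limiting spectral distributions of Wigner-type matrices.
\newblock {\em Random Structures \& Algorithms}, 56(1):251--279, 2020.

\end{thebibliography}
\end{document}
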